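\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Fact}{Fact}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\!\top}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}

\title{Recovering Joint Probabilities of Rank Nearly $NI^2$\\ from Pairwise Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint probability mass function (PMF) of $N$ random variables, each with $I$ values, can be described by a naive Bayes model with $F$ latent states. Ibrahim and Fu showed that coupled nonnegative matrix factorization (CNMF) of the pairwise marginals recovers this model under a scattering condition. That condition can hold only if $F\le NI/2$. This work shows that the same criterion, given only the marginals between two halves of the variables, succeeds at far larger ranks. If every conditional PMF has at most $k$ randomly placed nonzero entries and the latent prior is balanced, then CNMF has a unique solution with high probability for $F$ up to $NI^2/(k\log NI)^{O(1)}$, provided that $N$ and $I$ exceed a fixed power of $k\log NI$. The criterion needs no sparsity constraint or regularizer, and uniqueness holds among all models with $F$ states. Recovery is Lipschitz stable, so polynomially many samples suffice. A converse shows that the order $NI^2$ is optimal up to logarithmic factors when $k$ is polylogarithmic, and that a polynomial loss in $k$ cannot be avoided.
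\end{abstract}

\section{Introduction}
The joint PMF of many discrete random variables (RVs) has too many entries to be estimated by counting. Low-dimensional marginals are much cheaper to estimate, so it is useful to know when they determine the whole distribution. Kargas \textit{et al.} \cite{kargas} studied this question by viewing the joint PMF as a tensor of nonnegative rank $F$, and proved recoverability from three-dimensional marginals. The rank measures how much dependence the model can express. The range of ranks that a guarantee covers is therefore one of its main features.

Ibrahim and Fu \cite{if} showed that pairwise marginals can suffice. They split the RVs into two sets, arranged the marginals between the sets into one matrix, and applied the uniqueness theory of nonnegative matrix factorization (NMF) \cite{huang}. The argument needs both factors of this matrix to have full column rank. For $N$ RVs with $I$ values each, it stops at $F=NI/2$.

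To our knowledge, later work has not removed this restriction. Vora \textit{et al.} \cite{vora} developed estimators based on random projections, and Flores \textit{et al.} \cite{flores} studied recoverability from three-dimensional marginals. Vandermeulen \cite{vdm} proved identifiability from pairwise marginals on general spaces, under linear independence conditions that require $F\le I$ in our setting. The uniqueness criterion of Wang and Yuan \cite{wy} reduces to two-sided separability for matrices. Sparse factor models can also be identified from second moments \cite{ar,ng,sturma}, but there the support is prescribed or the method searches for sparse factors.

\smallskip\noindent
{\bf Contributions.} We analyze the CNMF criterion of \cite{if}, unchanged, when $F$ exceeds the dimensions of the observed matrix.

\noindent$\bullet$ {\bf Recoverability at Rank Nearly $NI^2$.} For conditional PMFs with small random supports, CNMF recovers the joint PMF up to rank $NI^2$, apart from a factor polynomial in the support size and in $\log(NI)$. This is larger by nearly a factor of $I$ than any rank allowed by the recoverability theorem of \cite{if}.

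\noindent$\bullet$ {\bf Stability.} The error in the joint PMF is at most a polynomial in $NI$ times the error in the marginals. This gives a finite-sample bound that tends to zero as the sample size grows.

\noindent$\bullet$ {\bf A Converse.} For polylogarithmic support sizes, the rank bound is optimal up to logarithmic factors, even if all pairwise marginals are available.

\smallskip\noindent
{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, $\one$ for the all-one vector, and $\odot$ for the entrywise product. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\fro{\cdot}$ is the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the inner product are entrywise, also for matrices and tensors. Throughout, $N,I\ge2$ and $d=NI$.

\section{Background}
\subsection{The Latent Model and Coupled NMF}
Let $Z_1,\dots,Z_N$ take values in $[I]$. A \emph{model with $F$ states} consists of a prior PMF $\lambda\in\R^F$ and matrices $A_n\in\R^{I\times F}$ whose columns are PMFs. Its joint PMF and pairwise marginals are
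\[
\underline X(i_1,\dots,i_N)=\sum_{f=1}^F\lambda_f\prod_{n=1}^NA_n(i_n,f),\qquad X_{nm}=A_n{\rm Diag}(\lambda)A_m\T .
\]
Given $X_{nm}$ for the pairs in a set $\Omega$, the CNMF criterion is
\begin{equation}\label{eq:cnmf}
\begin{aligned}
\text{find}\quad&\mu\in\R^F,\quad B_1,\dots,B_N\in\R^{I\times F}\\
\text{subject to}\quad&B_n{\rm Diag}(\mu)B_m\T=X_{nm},\quad (n,m)\in\Omega,\\
&B_n\ge0,\quad\one\T B_n=\one\T,\quad\mu\ge0,\quad\one\T\mu=1 .
\end{aligned}
\end{equation}

\subsection{The Rank Barrier}
The recoverability theorem of Ibrahim and Fu \cite[Theorem 2]{if} concerns Problem \eqref{eq:cnmf}. It assumes that there are disjoint sets $\cS_1,\cS_2\subseteq[N]$ such that all marginals between them are observed, and such that the vertical stack of $\{A_n\}_{n\in\cS_j}$ is \emph{sufficiently scattered} for $j=1,2$. Further rank conditions handle the remaining RVs.

A sufficiently scattered matrix has full column rank. A stack of $M$ column-stochastic matrices has rank at most $M(I-1)+1$. Hence these hypotheses force
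\begin{equation}\label{eq:barrier}
F\le\lfloor N/2\rfloor(I-1)+1\le NI/2 .
\end{equation}
The marginals themselves contain on the order of $N^2I^2$ numbers, which suggests the following question.

\medskip\noindent
\fbox{\begin{minipage}{.97\linewidth}
How far beyond \eqref{eq:barrier} can the rank grow before Problem \eqref{eq:cnmf} ceases to determine the joint PMF?
\end{minipage}}

\section{Recovery Beyond the Rank Barrier}
\subsection{Challenges}
When $F>NI/2$, the matrix formed by the marginals between $\cS_1$ and $\cS_2$ has a trivial NMF of inner dimension less than $F$, with the identity as one factor. Thus NMF uniqueness cannot apply, and the sum-to-one constraints of the individual RVs must be used. Moreover, the data need not reveal a low-dimensional subspace containing the factors. A competing solution may have dense columns and an arbitrary prior, and its number of free parameters may far exceed the number of equations.

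\subsection{Recoverability Analysis}
The sufficiently scattered condition requires zeros in the factors \cite{huang}. We also require zeros, and model their positions as random.

\begin{Assumption}\label{ass}
For each $(n,f)$, an arbitrary PMF $\pi_{nf}\in\R^k$ is fixed, and
\[
A_n(:,f)=\sum_{j=1}^k\pi_{nf}(j)\,e_{\zeta_{nfj}} .
\]
Here $(\zeta_{nf1},\dots,\zeta_{nfk})$ is a uniformly random tuple of distinct elements of $[I]$, drawn independently for each $(n,f)$. The prior satisfies $\max_f\lambda_f\le\kappa\min_f\lambda_f$.
\end{Assumption}

The values $\pi_{nf}(j)$ need not be generic or bounded away from zero. Let $\cS_1=\{1,\dots,\lfloor N/2\rfloor\}$ and $\cS_2=[N]\setminus\cS_1$.

\begin{theorem}[Recoverability]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption \ref{ass} hold, put $\Lambda=2\kappa k\log d$, and suppose that
\[
\min\{N,I\}\ge\Lambda^C,\qquad F\le NI^2/\Lambda^{C}.
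\]
Then the following holds with probability at least $1-1/d$. Let $(\mu,B_1,\dots,B_N)$ be any model with $F$ states, let $\underline X'$ be its joint PMF, and put
\[
\eta=\sum_{n\in\cS_1}\sum_{m\in\cS_2}\big\|B_n{\rm Diag}(\mu)B_m\T-X_{nm}\big\|_1 .
\]
After a permutation of its states,
\begin{equation}\label{eq:stable}
\|\underline X'-\underline X\|_1\le\|\mu-\lambda\|_1+\sum_{n=1}^N\|B_n-A_n\|_1\le d^{C}\eta .
\end{equation}
In particular, if $\Omega\supseteq\cS_1\times\cS_2$, then the true model is the only solution of Problem \eqref{eq:cnmf}, up to permutation.
\end{theorem}

The proof is given in Appendix \ref{app:main}. It assigns each competing state to the true state whose support it fits best, and then proves two opposing estimates. First, nonnegativity makes the mass that leaks out of the true supports much smaller than the displacement inside them. Second, a competitor with only $F$ states must omit one true state for each state that it splits. Omissions and displacements are both visible in the marginals, unless a comparable amount of mass leaks. For an exact solution, the two estimates are compatible only if nothing has moved.

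Several ideas in the proof are borrowed. The first estimate uses the Hebbian energy of associative memories \cite{hopfield}, whose capacity for $I$-ary units was predicted to be roughly quadratic in $I$ by Kanter \cite{kanter}. We correct this energy by a version of Gross's golfing scheme \cite{gross}, with fresh RVs in the role of fresh measurements. Treating near and far states separately is familiar from dual certificates for super-resolution \cite{cfg}. The second estimate uses symmetrization and contraction \cite{lt}.

\begin{remark}
Theorem \ref{thm:main} enlarges the set of models that CNMF is known to recover. It does not contain the theorem of \cite{if}, whose deterministic hypotheses can hold for small alphabets and denser factors. Like that theorem, it concerns the solutions of \eqref{eq:cnmf} and gives no polynomial-time method for finding them. We have not optimized $C$.
\end{remark}

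\subsection{Finite-Sample Performance}
Suppose that $S$ independent samples are drawn and each entry is revealed independently with probability $p$. Let $\widehat X_{nm}$ be the empirical PMF of the samples that reveal both $Z_n$ and $Z_m$, or any PMF if there are none.

\begin{corollary}
Fix a model for which the conclusion of Theorem \ref{thm:main} holds, and let $\beta\in(0,1/2)$. With probability at least $1-\beta$, every model with $F$ states that minimizes $\sum_{n\in\cS_1,m\in\cS_2}\|B_n{\rm Diag}(\mu)B_m\T-\widehat X_{nm}\|_1$ satisfies
\[
\|\underline X'-\underline X\|_1\le d^{O(1)}\sqrt{\log(1/\beta)/(Sp^2)} .
\]
\end{corollary}
\begin{proof}
The bound is trivial unless $Sp^2\ge8\log(2d^2/\beta)$. In that case the Chernoff and Hoeffding inequalities show that, with probability at least $1-\beta$, each pair is revealed at least $Sp^2/2$ times and each entry has error $O(\sqrt{\log(d/\beta)/(Sp^2)})$. For a minimizer, $\eta$ is at most twice the sum of these errors. Now apply \eqref{eq:stable}.
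\end{proof}

\subsection{How Large Can the Rank Be?}
\begin{theorem}[Converse]\label{thm:conv}
There is an absolute constant $C'$ with the following property. In Assumption \ref{ass}, let $\lambda$ and all $\pi_{nf}$ be uniform. Suppose that $N\ge\max\{3,\log d\}$ and
\[
F\ge C'\big(NI^2/k^2+NI+I^2\big)\log^2d .
\]
Then, with probability at least $1-1/d$, the solutions of Problem \eqref{eq:cnmf} yield infinitely many joint PMFs, even if $\Omega$ contains all pairs.
\end{theorem}

The proof is given in Appendix \ref{app:conv}. For polylogarithmic $k$ and $\kappa$, the two theorems locate the largest guaranteed rank at $NI^2$, up to logarithmic factors. Theorem \ref{thm:conv} also shows that sparsity is needed in this model. If $k\ge\sqrt I$ and $N\ge I$, then recovery fails at a rank only $O(\log^2d)$ times the bound \eqref{eq:barrier}.

\section{Conclusion}
Coupled NMF of pairwise marginals can determine a joint PMF well after its factors have lost full column rank. For conditional PMFs with small random supports, we proved exact and stable recovery up to rank nearly $NI^2$, and showed that this order is optimal. The exact dependence on $k$, and the existence of an efficient algorithm at these ranks, remain open.

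\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Conventions}
Put $\theta=k/I$ and
\[
\eps^2=\max\{F/(NI^2),\,1/N,\,1/I\}\le\Lambda^{-C}.
\]
We write $u\lesssim v$ if $u\le\Lambda^cv$ for an absolute constant $c$ that does not depend on $C$, and $u=\tO(v)$ if $|u|\lesssim v$. The constant $C$ is chosen last. Thus each hidden factor is at most $d$, and each quantity $\tO(\eps^{1/4})$ is as small as needed. We have $F\le d^2$, $\theta\lesssim1/I\le\eps^2$, $\lambda_f\lesssim1/F\lesssim\lambda_f$, and
\[
\eps^2NI\ge\max\{N,F/I\},\qquad\eps^2N\ge\max\{1,N/I,F/I^2\}.
\]
A statement holds \emph{w.h.p.} if, for any fixed $K$, it holds with probability at least $1-d^{-K}$ when the hidden exponents may depend on $K$. We intersect only $d^{O(1)}$ such events, so an absolute $K$ suffices.

A vector $x\in\R^d$ has blocks $x_1,\dots,x_N\in\R^I$, and its coordinates are called \emph{symbols}. For $\cA\subseteq[N]$, the vector $x^\cA$ keeps the blocks in $\cA$ and is zero elsewhere. The projector $\Pi$ subtracts from each block its mean. Define
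\[
\|x\|_*^2=\frac1N\sum_n\|x_n\|_1^2 .
\]
Then $\|x\|_1\le N\|x\|_*$ and $\|\Pi x\|_*\le2\|x\|_*$. A \emph{vertex} is a vector in which every block is some $e_i$. We call $\cS_1$ and $\cS_2$ the two \emph{sides}.

Let $a_f\in\R^d$ stack the columns $A_n(:,f)$. Let $T_f$ be the set of the $Nk$ symbols $(n,\zeta_{nfj})$, let $t_f$ be its indicator, and put
\[
u_f=\Pi t_f=t_f-\theta\one,\qquad v_f^\cB=\frac{u_f^\cB}{(1-\theta)|\cB|},\qquad\cF_i=\{f:i\in T_f\}.
\]
If $y$ is supported on $T_f$ and all its block sums equal $s$, then $\ip{v_f^\cB}{y}=s$. A matrix is \emph{supported on $T$} if its $f$th column is supported on $T_f$ for each $f$.

\subsection{Four Probabilistic Estimates}
The following lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:supp}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $|\cF_i|\lesssim\eps^2NI$, and $|\cF_i\cap\cF_j|\lesssim\eps^2N$ for symbols in different blocks. For $f\ne f'$, the sets $T_f$ and $T_{f'}$ meet in $\tO(\eps^2N)$ blocks.
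\item[(b)] Let $Y$ be $[\Pi a_f]_f$ or $[u_f]_f$. Then $\|Y\|^2\lesssim\eps^2NI$. For a symbol $i$ on one side, the submatrix with rows on the other side and columns in $\cF_i$ has squared norm $\tO(N)$.
\item[(c)] If $z\in\R^F$ satisfies $\|z\|_\infty\le h$ and $\|z\|_1\le hd$, then $\sum_fz_f\Pi a_f=q+q'$ with $\|q\|^2\lesssim Nh\|z\|_1$ and $\|q'\|_1\lesssim\|z\|_1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
Let $\cA,\cB\subseteq[N]$ be disjoint. Let $G=[g_f]_f$ have rows in $\cA$ and be a function of the draws outside $\cB$ and of independent randomness. Put
\[
Q=\sum_fg_f(u_f^\cB)\T,\qquad Q_f=Q-g_f(u_f^\cB)\T,\qquad r_f=(Q_f+Q_f\T)a_f .
\]
W.h.p., if $\Pi G=G$, $|G(i,f)|\le t_f(i)+\theta$ and $\|G\|^2\le\eps^2NI$, then:
\begin{enumerate}
\item[(a)] For all $x,y$, $\ |x\T Qy|\lesssim\eps N^2\|x\|_*\|y\|_*+\|x\|_1\|y\|_1\lesssim N^2\|x\|_*\|y\|_*$.
\item[(b)] For all $f$, all $x$ and all $y$ supported on $T_f$, $\ |x\T Q_fy|\lesssim\eps N^2\|x\|_*\|y\|_*$.
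\item[(c)] For each vertex $z$ there is $H\subseteq[F]$ with $\sum_{f\in H}|\ip{g_f}z|\lesssim N$ and
$z\T Qz=\sum_{f\in H}\ip{g_f}z\ip{u_f^\cB}z+\tO(\eps N^2)$.
\item[(d)] $\max_f\|r_f\|_\infty\lesssim\eps N$ and $\|[t_f\odot r_f]_f\|\lesssim\eps N\sqrt{\eps^2NI}$.
\end{enumerate}
\end{lemma}

By rescaling, the bounds on $G$ need only hold up to $\lesssim$. In the next two lemmas, $(\cA,\cB)$ is $(\cS_1,\cS_2)$ or $(\cS_2,\cS_1)$, and $V=[v_f^\cB]_f$. For a matrix $Y$ with $F$ columns, put
\[
\|Y\|_T^2=\sum_f\sum_{i\in T_f}Y(i,f)^2,\qquad\Psi(Y)=\frac1N\sum_f\sum_{i\in T_f}\psi(Y(i,f)),\qquad\psi(u)=\min\{Fu^2,|u|\}.
\]
The function $\psi$ is $2$-Lipschitz, and $\psi(u+v)\le4\psi(u)+4\psi(v)$.

\begin{lemma}\label{lem:tan}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] If $P$ has rows in $\cA$ and columns in $\cB$, then $\|PV\|_T^2\lesssim\fro P^2/N$ and $\theta\fro{PV}^2\lesssim\eps^2\fro P^2/N$.
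\item[(b)] Let $\delta=[\delta_f]_f$ be supported on $T$, with all block sums of $\delta_f$ equal to $s_f$. Put $M=[\delta_f+s_fa_f]_f$ and $P(\delta)=\Pi\sum_f\big(\delta_f^\cA(a_f^\cB)\T+a_f^\cA(\delta_f^\cB)\T\big)\Pi$. Then
\[
\fro{P(\delta)}^2\lesssim N\fro\delta^2,\qquad\|P(\delta)V-M^\cA\|_T\lesssim\eps\fro\delta .
\]
\end{enumerate}
\end{lemma}

Consider matrices $xy\T V$ with $x=\Pi x^\cA$ and $\|x\|_*,\|y\|_*\le1$. Let $\mathcal K$ be the convex hull of two families. The first consists of all these matrices, multiplied by $\sqrt\eps$. The second consists of those with $y$ supported on some $T_f$, with column $f$ replaced by zero. The set $\mathcal K$ is symmetric and depends only on the draws in $\cB$.

\begin{lemma}\label{lem:con}
W.h.p., for all $r\in[d^{-20},d]$ and all $Y\in r\mathcal K$,
\[
\Psi(Y)\le\frac\theta N\sum_{i,f}\psi(Y(i,f))+\tO(\sqrt\eps\,r).
\]
\end{lemma}

\subsection{The Main Argument}
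The first inequality in \eqref{eq:stable} follows by telescoping each product. The second is trivial if $\eta>d^{-21}$, so assume $\eta\le d^{-21}$. None of the random events below depends on the competing model.

\medskip\noindent{\bf Step 1) Decomposing the competitor.}
Split each side into $R=\lceil10\log d\rceil$ \emph{groups} of nearly equal size, so that each has $\gtrsim N$ blocks. For a group $\cA$ let $p_f^\cA(x)=\ip{t_f^\cA}x/|\cA|$, and let $p_f(x)$ be its average over the $2R$ groups.

Let $b_\ell$ stack the columns $B_n(:,\ell)$. Assign $\ell$ to a state $f=f(\ell)$ that maximizes $p_f(b_\ell)$, and put $w_\ell=1-p_{f}(b_\ell)$. Let $\cC_f$ be the set of indices assigned to $f$. In each block of $b_\ell$, move the mass outside $T_f$ to a symbol of $T_f$, and call the result $a_f+\xi_\ell$. Then
\[
b_\ell=a_f+\xi_\ell+o_\ell,\qquad\|\xi_\ell\|_*\le2,\qquad\|o_\ell\|_1\lesssim Nw_\ell,\qquad\|o_\ell\|_*^2\lesssim w_\ell .
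\]
Both $\xi_\ell$ and $o_\ell$ have zero block sums, and $\xi_\ell$ is supported on $T_f$. Define the \emph{displacement} $D=\sum_\ell\mu_\ell\|\xi_\ell\|_*^2$ and the \emph{leakage} $\Gamma=\sum_\ell\mu_\ell w_\ell$. Put
\[
s_f=\tfrac12(\mu(\cC_f)-\lambda_f),\qquad\delta_f=s_fa_f+\sum_{\ell\in\cC_f}\mu_\ell\xi_\ell,\qquad m_f=\delta_f+s_fa_f=\sum_{\ell\in\cC_f}\mu_\ell(a_f+\xi_\ell)-\lambda_fa_f,
\]
and $M=[m_f]_f$. Note that $\sum_fs_f=0$. Each block of $m_f$ has sum $2s_f$ and at most $k$ nonzero entries, so $\|\delta_f\|\lesssim\|m_f\|$. Writing $x\circ y=xy\T+yx\T$, we have
\begin{equation}\label{eq:E}
E:=\sum_\ell\mu_\ell b_\ell b_\ell\T-\sum_f\lambda_fa_fa_f\T=\sum_fa_f\circ\delta_f+\sum_\ell\mu_\ell\big(a_{f(\ell)}\circ o_\ell+(\xi_\ell+o_\ell)(\xi_\ell+o_\ell)\T\big).
\end{equation}
The $\cS_1\times\cS_2$ part of $E$ has $\ell_1$ norm $\eta$. The last sum in \eqref{eq:E} has $\ell_1$ norm $\tO(N^2(D+\Gamma))$. Lemma \ref{lem:tan}, used for both orders of the sides, gives $\fro M\lesssim\eps\fro\delta+N^2(D+\Gamma+\eta)$. Therefore
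\begin{equation}\label{eq:crude}
\fro\delta\lesssim N^2(D+\Gamma+\eta).
\end{equation}

\medskip\noindent{\bf Step 2) Linear functionals of $\delta$.}
For $G$ supported on $T$, define $\nu(G)=\max\{\|G\|_\infty,\|\Pi G\|/\sqrt{\eps^2NI}\}$. Fix one group on each side. Let $G$ have rows in these two groups and be determined by their draws. We claim that w.h.p., for every competitor,
\begin{equation}\label{eq:golf}
|\ip G\delta|\lesssim\nu(G)\,N(D+\Gamma+\eta).
\end{equation}

Call these two groups \emph{used}. Consider first a matrix $G$ that is determined by the used groups and has rows in the union $\cA$ of the used groups on one side. Take an unused group $\cB$ on the other side. Set
\[
\hat g_f=\Pi g_f-c_fu_f^\cA,\qquad c_f=\frac{\ip{g_f}{a_f}-2\ip{g_f}\one/I}{2(1-\theta)|\cA|}.
\]
Since the block sums of $m_f$ equal $2s_f$, this choice gives $\ip{\hat g_f}{m_f}=\ip{g_f}{\delta_f}$. Also $|c_f|\le\nu(G)$. By Lemma \ref{lem:supp}(b), Lemma \ref{lem:test} applies to $Q=\sum_f\hat g_f(u_f^\cB)\T$, with its bounds multiplied by $\nu(G)$. We have
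\[
\Big\langle Q,\sum_fa_f\circ\delta_f\Big\rangle=(1-\theta)|\cB|\,\ip G\delta+\sum_f\ip{r_f}{\delta_f}.
\]
Parts (a) and (d) give $\|Q\|_\infty\lesssim\nu(G)N$ and $\|(Q+Q\T)a_f\|_\infty\lesssim\nu(G)N$. Pair \eqref{eq:E} with $Q$, and use part (a) for the quadratic terms. This yields
\[
\ip G\delta=\ip{G'}\delta+\tO\big(\nu(G)N(D+\Gamma+\eta)\big),\qquad G'=-\frac{[t_f\odot r_f]_f}{(1-\theta)|\cB|}.
\]
By part (d), $\nu(G')\lesssim\eps\,\nu(G)$, so $\nu(G')\le\nu(G)/4$. Once $\cB$ is declared used, $G'$ has rows in the used groups and is determined by them.

For a matrix with rows on both sides, apply this operation to each side. One round uses a new group on each side and halves $\nu$. The errors therefore form a geometric series. After $R-1$ rounds the remaining term is at most $2^{1-R}\nu(G)\|\delta\|_1$, and $\|\delta\|_1\le d^5(D+\Gamma+\eta)$ by \eqref{eq:crude}. This proves \eqref{eq:golf}.

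\medskip\noindent{\bf Step 3) The leakage is small.}
For groups $\cA\subseteq\cS_1$ and $\cB\subseteq\cS_2$, let $Q^{\cA\cB}=\sum_fv_f^\cA(v_f^\cB)\T$. After multiplication by $(1-\theta)^2|\cA||\cB|$, this matrix and its transpose are both covered by Lemma \ref{lem:test}. Let $\Phi(x)$ be the average of $x\T Q^{\cA\cB}x$ over all these pairs. By part (d),
\begin{equation}\label{eq:grad}
\nabla\Phi(a_f)={\rm avg}_{\cA,\cB}\big(v_f^\cA+v_f^\cB+\rho_f^{\cA\cB}\big),\qquad\|\rho_f^{\cA\cB}\|_\infty\lesssim\frac\eps N,\qquad\nu\big([t_f\odot\rho_f^{\cA\cB}]_f\big)\lesssim\frac\eps N,
\end{equation}
where $\rho_f^{\cA\cB}$ has rows in $\cA\cup\cB$ and is determined by their draws.

We first show that every stack $b$ of PMFs satisfies
\begin{equation}\label{eq:global}
\Phi(b)\le\max_fp_f(b)+\tO(\sqrt\eps).
\end{equation}
Let $z$ be a vertex and $H^*=\{f:p_f(z)>\sqrt\eps\}$. By Lemma \ref{lem:supp}(a) and Bonferroni's inequality, the sum of any $h$ of the numbers $p_f(z)$ is at most $1+\tO(\eps^2h^2)$. Taking $h=\lceil2/\sqrt\eps\rceil$ shows that $|H^*|\le2/\sqrt\eps$. Hence $\sum_{f\in H^*}p_f(z)\le1+\tO(\eps)$. We always have $|\ip{v_f^\cB}z-p_f^\cB(z)|\le2\theta$, and $p_f^\cB(z)\le2R\sqrt\eps$ for $f\notin H^*$. Thus Lemma \ref{lem:test}(c) gives
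\[
z\T Q^{\cA\cB}z\le\sum_{f\in H^*}p_f^\cA(z)p_f^\cB(z)+\tO(\sqrt\eps).
\]
The average of $p_f^\cA(z)p_f^\cB(z)$ is at most $p_f(z)^2$, by the AM--GM inequality. This proves \eqref{eq:global} for vertices. For general $b$, draw a vertex $z$ with independent blocks and mean $b$. Then $\Phi(b)=\E\Phi(z)$, and Hoeffding's inequality gives $\E\max_fp_f(z)\le\max_fp_f(b)+\tO(N^{-1/2})$. So \eqref{eq:global} holds.

Next we claim that, with $f=f(\ell)$,
\begin{equation}\label{eq:local}
\Phi(b_\ell)\le\Phi(a_f)+\ip{\nabla\Phi(a_f)}{\xi_\ell}+\tO(\eps\|\xi_\ell\|_*^2)-w_\ell/2 .
\end{equation}
By \eqref{eq:grad} and the identity $2\Phi(a_f)=\ip{\nabla\Phi(a_f)}{a_f}$, the first two terms on the right sum to $1+\tO(\eps)$. So \eqref{eq:global} implies \eqref{eq:local} when $w_\ell>\eps^{1/4}$. Otherwise, expand
\[
\Phi(b_\ell)=\Phi(a_f)+\ip{\nabla\Phi(a_f)}{\xi_\ell+o_\ell}+\Phi(\xi_\ell+o_\ell).
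\]
Since $\ip{v_f^\cA}{o_\ell}=-(1-p_f^\cA(b_\ell))/(1-\theta)$, we have $\ip{\nabla\Phi(a_f)}{o_\ell}\le-2w_\ell+\tO(\eps w_\ell)$. Since $\ip{v_f^\cA}{\xi_\ell}=0$ for every group, Lemma \ref{lem:test}(b) bounds all terms of $\Phi(\xi_\ell+o_\ell)$ that contain $\xi_\ell$. Part (a) bounds $\Phi(o_\ell)$. Together they give
\[
|\Phi(\xi_\ell+o_\ell)|\lesssim\eps\|\xi_\ell\|_*^2+\eps w_\ell+w_\ell^2,
\]
and \eqref{eq:local} follows in this case too.

Multiply \eqref{eq:local} by $\mu_\ell$, sum over $\ell$, and subtract $\sum_f\lambda_f\Phi(a_f)$. The left side becomes $\tO(\eta)$, so
\[
\Gamma/2\le\sum_f\ip{\nabla\Phi(a_f)}{\delta_f}+\tO(\eps D+\eta).
\]
The vectors $v_f^\cA+v_f^\cB$ in \eqref{eq:grad} contribute $2\sum_fs_f=0$ to the sum. By \eqref{eq:golf}, the vectors $\rho_f^{\cA\cB}$ contribute $\tO(\eps(D+\Gamma+\eta))$. We conclude that
\begin{equation}\label{eq:leak}
\Gamma\lesssim\eps D+\eta .
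\end{equation}

\medskip\noindent{\bf Step 4) Counting states.}
Call $f$ \emph{good} if $|\cC_f|=1$ and $\mu(\cC_f)\le2\lambda_f$, and \emph{bad} otherwise. An index $\ell$ has the type of $f(\ell)$. Let $\delta^{\rm g}$ and $M^{\rm g}$ keep only the good columns of $\delta$ and $M$, and let $M^{\rm b}=M-M^{\rm g}$. Put
\[
W=\sum_{f\ \rm bad}(\lambda_f+\mu(\cC_f)),\qquad\Delta=W+\frac FN\fro{\delta^{\rm g}}^2\lesssim1 .
\]
We claim that
\begin{equation}\label{eq:count}
D\lesssim\Delta\lesssim\Psi(M).
\end{equation}

Bad indices contribute at most $4W$ to $D$. For a good $f$ with $\cC_f=\{\ell\}$, we have $|s_f|\le\|\delta_f\|_*$ and $\mu_\ell\|\xi_\ell\|_*\le2\|\delta_f\|_*$. Either $\mu_\ell\ge\lambda_f/2$, or $\mu_\ell<\lambda_f/2$ and $|s_f|\ge\lambda_f/4$. In both cases,
\[
\mu_\ell\|\xi_\ell\|_*^2\le32\|\delta_f\|_*^2/\lambda_f\lesssim(F/N)\|\delta_f\|^2 .
\]
This proves the first inequality.

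The entries of $M^{\rm g}$ are $\tO(1/F)$, so $(F/N)\fro{\delta^{\rm g}}^2\lesssim\Psi(M)$. If $\cC_f=\emptyset$ or $\mu(\cC_f)>2\lambda_f$, then each block of $m_f$ has an entry of modulus at least $(\lambda_f+\mu(\cC_f))/(3k)\gtrsim1/F$. These states therefore contribute $\tO(\Psi(M))$ to $W$. Every other bad state has $|\cC_f|\ge2$ and contributes at most $3\lambda_f$. Because the competitor has only $F$ states, these are no more numerous than the states with $\cC_f=\emptyset$. The prior is balanced, so \eqref{eq:count} follows.

\medskip\noindent{\bf Step 5) Bounding $\Psi(M)$.}
Let $r=\Delta+\eta/\eps+d^{-20}$. By \eqref{eq:leak} and \eqref{eq:count}, $D\lesssim r$ and $\Gamma\lesssim\eps r$. Regroup \eqref{eq:E} as $E=\sum_{f\ \rm good}a_f\circ\delta_f+E_1+E_2+E_3$, where
\begin{align*}
E_1&=\sum_{\ell\ \rm good}\mu_\ell\xi_\ell\xi_\ell\T+\sum_{f\ \rm bad}\Big(\sum_{\ell\in\cC_f}\mu_\ell(a_f+\xi_\ell)(a_f+\xi_\ell)\T-\lambda_fa_fa_f\T\Big),\\
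E_2&=\sum_{\ell\ \rm good}\mu_\ell\,a_{f(\ell)}\circ o_\ell,\qquad
E_3=\sum_{\ell\ \rm bad}\mu_\ell\,a_{f(\ell)}\circ o_\ell+\sum_\ell\mu_\ell(\xi_\ell\circ o_\ell+o_\ell o_\ell\T).
\end{align*}
Call $\sum_j\|x_j\|_*\|y_j\|_*$ the \emph{weight} of a representation $\sum_jx_jy_j\T$. Expanding a matrix entry by entry gives weight $1/N$ times its $\ell_1$ norm. The displayed representation of $E_1$ has weight $\tO(r)$, and the factors of each term are supported on a single $T_f$. By Cauchy--Schwarz, $E_3$ has weight $\tO(\sqrt{r\Gamma}+\Gamma)=\tO(\sqrt\eps\,r)$.

To treat $E_2$, fix a symbol $i$ and put $z_{f(\ell)}=\mu_\ell o_\ell(i)$ for good $\ell$, with $z_f=0$ for bad $f$. Then $\|z\|_\infty\le h:=2\max_f\lambda_f$. The coordinates outside $\cF_i$ are nonnegative, and their sum is at most
\[
\sum_\ell\mu_\ell b_\ell(i)\le\sum_f\lambda_fa_f(i)+\eta\le h|\cF_i|+\eta .
\]
Hence $\|z\|_1\le2h|\cF_i|+\eta\le hd$, and Lemma \ref{lem:supp}(c) applies. The sum of $\|z\|_1$ over all $i$ is $\tO(N\Gamma)$. Applying the lemma column by column, adding the transpose, and projecting gives
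\[
\Pi E_2\Pi=\Pi P'\Pi+\Pi E_2'\Pi,\qquad\fro{P'}^2\lesssim N^2\Gamma/F,\qquad\|E_2'\|_1\lesssim N\Gamma .
\]

Now let $(\cA,\cB)$ be either order of the sides. Restrict the decomposition of $E$ to rows in $\cA$ and columns in $\cB$. Multiply by $\Pi$ on the left and by $V=\Pi V$ on the right. From each term of $E_1$ supported on $T_f$, extract column $f$. The extracted columns add up to $\Pi(M^{\rm b})^\cA$, and what remains of $E_1$ lies in $\tO(r)\mathcal K$. The restrictions of $E_3$, $E_2'$ and $E$ have weight $\tO(\sqrt\eps\,r)$, so their contributions also lie in $\tO(r)\mathcal K$. Consequently,
\begin{equation}\label{eq:key}
PV+\Pi(M^{\rm b})^\cA+Y=0,\qquad Y\in\tO(r)\mathcal K,\qquad\fro{P-P(\delta^{\rm g})}^2\lesssim\eps N^2r/F .
\end{equation}
Lemma \ref{lem:tan}(b) gives $\fro P^2\lesssim N^2r/F$. By Lemma \ref{lem:con}, then \eqref{eq:key} and Lemma \ref{lem:tan}(a),
\[
\Psi(Y)\lesssim\frac{\theta F}N\fro{PV}^2+\frac\theta N\|M^{\rm b}\|_1+\sqrt\eps\,r\lesssim\sqrt\eps\,r .
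\]
Equation \eqref{eq:key} can also be written as
\[
M^\cA=-Y-\big(PV-(M^{\rm g})^\cA\big)+(M^{\rm b}-\Pi M^{\rm b})^\cA .
\]
A bad column $f$ of the last matrix has entries $2s_f/I$. Using Lemma \ref{lem:tan} once more,
\[
\Psi(M^\cA)\lesssim\Psi(Y)+\frac FN\|PV-(M^{\rm g})^\cA\|_T^2+\frac WI\lesssim\sqrt\eps\,r .
\]
Sum over the two sides and use \eqref{eq:count}. We obtain $\Delta\lesssim\sqrt\eps\,r$, so $\Delta\le r/2$. Therefore
\[
\Delta\le\eta/\eps+d^{-20}\le2d^{-20}.
\]

\medskip\noindent{\bf Step 6) Conclusion.}
Since $\lambda_f\ge1/(\kappa F)\ge d^{-3}>W$, no state is bad. After a permutation, $\cC_f=\{f\}$ for all $f$. Thus $\Delta=(F/N)\fro\delta^2$ and $\fro\delta\le d^{-9}$. Combining \eqref{eq:crude}, \eqref{eq:leak} and \eqref{eq:count} gives
\[
\fro\delta\lesssim NF\fro\delta^2+N^2\eta .
\]
With its hidden factor, the first term on the right is at most $d^4\fro\delta^2\le\fro\delta/2$. Hence $\fro\delta\lesssim N^2\eta$. Since $\Delta\le\fro\delta$, also $\Gamma\lesssim N^2\eta$. Finally,
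\[
\mu_f-\lambda_f=2s_f,\qquad\lambda_f(b_f-a_f)=m_f+\mu_fo_f-2s_fb_f .
\]
Both right-hand sides have $\ell_1$ norm at most $d^{O(1)}\eta$. As $\lambda_f\ge d^{-3}$, this proves \eqref{eq:stable}. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Here $L=\log d$, and $O(\cdot)$ hides only absolute constants. Let $c>0$ be a small absolute constant, and take $C'$ large in terms of $c$.

\medskip\noindent{\bf Step 1) The correlations are weak.}
Let $\bar a=F^{-1}\sum_fa_f$. Let $\Sigma$ have zero diagonal blocks and off-diagonal blocks $X_{nm}-\bar a_n\bar a_m\T$. We show that, with probability at least $1-1/d$,
\begin{equation}\label{eq:weak}
\bar a\ge\frac1{2I}\one,\qquad\|\Sigma\|\le\frac c{I^{3/2}\sqrt L},\qquad\|\Sigma\|_\infty\le\frac c{I^2L}.
\end{equation}
The vectors $x_f=\Pi a_f$ are independent and centered. They satisfy $\|x_f\|^2\le N/k$ and $\|x_f\|_\infty\le1/k$. Their covariance is block diagonal, with norm at most $2/(kI)$. Put $\bar x=F^{-1}\sum_fx_f$ and $K=F^{-1}\sum_f(x_fx_f\T-\E x_fx_f\T)$. Fact \ref{f:bern} gives, with the required probability,
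\[
\|K\|=O\Big(\sqrt{\tfrac{NL}{k^2IF}}+\tfrac{NL}{kF}\Big),\qquad|K(i,j)|=O\Big(\tfrac1{kI}\sqrt{\tfrac LF}+\tfrac L{k^2F}\Big),\qquad\|\bar x\|_\infty^2=O\Big(\tfrac L{kIF}\Big),
\]
where $i,j$ lie in different blocks. The matrix $\Sigma$ is $K-\bar x\bar x\T$ with its diagonal blocks deleted, and this deletion at most doubles the norm. The hypothesis implies $F\ge C'L^2NI^{3/2}/k$ by AM--GM. Substituting the lower bounds on $F$, and using $N\ge L$, gives \eqref{eq:weak}.

\medskip\noindent{\bf Step 2) A positive model with few states.}
Let $J=2^s$ with $I\le J<2I$. Split $J-I$ values of each RV into two equally likely copies. This does not increase either norm of $\Sigma$, and now $\bar a\ge\one/(4J)$. It suffices to build a model on the new alphabet and then merge the copies.

We use a standard pairwise independent family \cite{cw}. Identify the alphabet with $\mathbb F_2^s$, and let $q$ be the least power of two with $q\ge\max\{N,J\}$. Choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ and an $\mathbb F_2$-linear surjection $\varphi:\mathbb F_q\to\mathbb F_2^s$. Fix shifts $\tau_n\in\mathbb F_2^s$. For uniform $(u,v)\in\mathbb F_q\times\mathbb F_2^s$, the values $\varphi(u\alpha_n)+v+\tau_n$ are uniform and pairwise independent. Let $z$ be the corresponding vertex and $y=\Pi z$. Then $\E y=0$ and $\E yy\T=\Pi/J$. Define
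\[
b=\bar a+({\rm Id}/64+J\Sigma)^{1/2}y=\bar a+y/8+Uy .
\]
Since $\Sigma=\Pi\Sigma\Pi$, the blocks of $b$ sum to one, and
\[
\E bb\T=\bar a\bar a\T+\Pi/(64J)+\Sigma .
\]
Thus the $qJ$ vectors $b$, with equal weights, reproduce all pairwise marginals.

It remains to make them positive. Expanding the square root gives $\|U-4J\Sigma\|=O(\|J\Sigma\|^2)$. By \eqref{eq:weak}, $\|U\|=O(c/\sqrt{JL})$ and $\|U\|_\infty=O(c/(JL))$. Choose the shifts independently and uniformly. For fixed $(u,v)$, each entry of $Uy$ is a sum of independent centered terms of size $O(c/(JL))$, with total variance $O(c^2/(J^2L))$. For small $c$, Bernstein's inequality and a union bound give shifts such that $\|Uy\|_\infty<1/(8J)$ for all $(u,v)$. Since $y\ge-\one/J$, every $b$ is then positive. Merging the copies gives a positive model with $qJ\le8I\max\{N,I\}\le F-3$ states.

\medskip\noindent{\bf Step 3) Changing the joint PMF.}
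Take one state $(b_1,\dots,b_N)$, of weight $w$, and let $\xi=t(e_1-e_2)$ with $t$ small. Replace it by the four states
\[
(b_1+\sigma_1\xi,\ b_2+\sigma_2\xi,\ b_3+\sigma_1\sigma_2\xi,\ b_4,\dots,b_N),\qquad\sigma_1,\sigma_2\in\{\pm1\},
\]
each of weight $w/4$. The pairwise marginals do not change. The joint PMF changes by $w\,\xi\otimes\xi\otimes\xi\otimes b_4\otimes\dots\otimes b_N$, which is different for each $t$. Splitting states into identical copies brings their number to $F$. \qed

\section{Proofs of Lemmas in Theorem \ref{thm:main}}\label{app:lemmas}
By symmetry, $\Pi a_f$ and $u_f$ are centered, have independent blocks, have squared norm at most $Nk$, and have covariance of norm at most $k/(I-1)$. We use these facts throughout.

\subsection{Proof of Lemma \ref{lem:supp}}
(a) The three counts are binomial, with means $F\theta$, $F\theta^2$ and at most $Nk^2/I$. Apply Bernstein's inequality.

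(b) Let $\mathcal G\subseteq[F]$ be independent of the rows under consideration. Fact \ref{f:bern}, with one summand per column, bounds the squared norm of the submatrix by $\tO(N+|\mathcal G|/I)$. Take $\mathcal G=[F]$ and $\mathcal G=\cF_i$.

(c) First let $z$ have $s\le d$ nonzero entries, all $\pm1$, and put $y=\sum_fz_f\Pi a_f$. A signed sum of $t$ fixed entries of $y$ is a sum of independent centered terms bounded by $2$, with total variance at most $2st/I$. There are at most $(2F)^s(2d)^t$ choices of $z$, entries and signs. So w.h.p., for all $z$ and $t$, the sum of the $t$ largest moduli in $y$ is
\[
\lesssim\sqrt{st(s+t)/I}+s+t\lesssim\sqrt{stN}+s+t .
\]
This sum is also at most $\|y\|_1\le2sN$. Since $\min\{t,sN\}\le\sqrt{stN}$, it is $\tO(\sqrt{stN}+s)$. Let $q'$ keep the $\lfloor s/N\rfloor$ largest entries of $y$, and let $q=y-q'$. Then $\|q'\|_1\lesssim s$. For $t>s/N$, the $t$th largest modulus is $\tO(\sqrt{sN/t})$, so $\|q\|^2\lesssim sN$.

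For general $z\ne0$, put $s=\lceil\|z\|_1/h\rceil\le d$ and $h'=\|z\|_1/s\le h$. Then $\|z\|_\infty\le2h'$. Hence $z/(2h')$ is a convex combination of $\{0,\pm1\}$-vectors with at most $s$ nonzero entries. Averaging their decompositions proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:test}}
Condition on everything except the draws in $\cB$. We may assume that Lemma \ref{lem:supp}(a) and the first bound of (b) hold for the blocks in $\cA$. Let $\omega=\Lambda^c\eps^2N$ bound the number of blocks in which two supports meet.

\medskip\noindent\emph{Parts (a)--(c).} An \emph{$s$-atom} is a vector with exactly $s$ nonzero blocks, each of the form $\pm e_i$. For an $s$-atom $x$ on $\cA$, let $n_f=|{\rm supp}(x)\cap T_f|$ and $H(x)=\{f:n_f>2\sqrt{\omega s}\}$. By Bonferroni's inequality, the sum of any $h$ of the $n_f$ is at most $s+\omega h(h-1)/2$. Taking $h=\lceil\sqrt{s/\omega}\rceil$ shows that $|H(x)|<\sqrt{s/\omega}\le1/\eps$. Hence $\sum_{f\in H(x)}n_f\le2s$. Since $|\ip{g_f}x|\le n_f+\theta s$,
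\begin{equation}\label{eq:heavy}
\sum_{f\in H(x)}|\ip{g_f}x|\lesssim s,\qquad|\ip{g_f}x|\lesssim\eps\sqrt{Ns}\quad\text{for }f\notin H(x).
\end{equation}

Fix $s$ and an $s'$-atom $y$ on $\cB$, and let
\[
Z=\max_x\Big|\sum_{f\notin H(x)}\ip{g_f}x\ip{u_f}y\Big|,
\]
where $x$ ranges over the $s$-atoms on $\cA$. Each sum splits into independent centered terms indexed by $\cB\times[F]$. They are bounded by $U\lesssim\eps\sqrt{Ns}$, and their total variance is $\sigma^2\le\theta s'\|G\|^2s\lesssim\eps^2Nss'$.

By \eqref{eq:heavy}, $Z\lesssim s\|Qy\|_\infty+s\max_f|\ip{u_f}y|$. Each entry of $Qy$, and each $\ip{u_f}y$, is a sum of independent centered terms bounded by $2$, with variance $\tO(\eps^2Ns')$. Bernstein's inequality therefore gives $\E Z\lesssim\eps s\sqrt{Ns'}$. Apply Fact \ref{f:tal} with $t$ a large multiple of $s'\log d$, and take a union bound over the at most $(2d)^{s'}$ atoms $y$. W.h.p., for all $s,s',y$,
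\begin{equation}\label{eq:bulk}
Z\lesssim\E Z+\sigma\sqrt{s'}+Us'\lesssim\eps N\sqrt{ss'} .
\end{equation}
Together with \eqref{eq:heavy}, this proves (c). It also gives $|x\T Qy|\lesssim\eps N\sqrt{ss'}+ss'$ for atoms.

Suppose that the atom $y$ is supported on $T_f$. For $f'\ne f$, Lemma \ref{lem:supp}(a) gives $|\ip{u_{f'}}y|\lesssim\min\{s',\eps^2N\}\le\eps\sqrt{Ns'}$. So the states in $H(x)\setminus\{f\}$ contribute $\tO(\eps N\sqrt{ss'})$ to $x\T Q_fy$. If $f\notin H(x)$, the removed term obeys the same bound by \eqref{eq:heavy}. Thus $|x\T Q_fy|\lesssim\eps N\sqrt{ss'}$.

For an arbitrary $x$, sort its block $\ell_1$ norms as $\alpha_1\ge\dots\ge\alpha_N\ge\alpha_{N+1}=0$, and put $c_s=\alpha_s-\alpha_{s+1}$. Then $x=\sum_sc_sx^{(s)}$, where each $x^{(s)}$ with $c_s>0$ is a convex combination of $s$-atoms supported within ${\rm supp}(x)$. Moreover,
\[
\sum_sc_ss=\|x\|_1,\qquad\sum_sc_s\sqrt s\le\sum_s\alpha_s/\sqrt s\lesssim\sqrt N\|x\|_* .
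\]
Decomposing $x^\cA$ and $y^\cB$ in this way proves (a) and (b).

\medskip\noindent\emph{Part (d).} For symbols $i$ in $\cA$ and $j$ in $\cB$,
\[
r_f(i)=\sum_{f'\ne f}G(i,f')\ip{u_{f'}^\cB}{a_f},\qquad r_f(j)=\sum_{f'\ne f}\ip{g_{f'}}{a_f}u_{f'}(j).
\]
Given the draws of state $f$, both are sums of independent centered terms with total variance $\tO(N\|G\|^2/I)=\tO(\eps^2N^2)$. The terms are bounded by $2$ and by $\omega+\theta N$, respectively. Hence $\|r_f\|_\infty\lesssim\eps N$ w.h.p.

For the spectral norm we decouple. Label the states by distinct binary vectors of length $\lceil\log_2F\rceil$, and let $J$ range over the zero sets of all affine functions over $\mathbb F_2$. There are at most $4F$ such functions. For $f'\ne f$, exactly a quarter of them give $f'\in J$ and $f\notin J$. Put $Q^J=\sum_{f'\in J}g_{f'}(u_{f'}^\cB)\T$. Then $[t_f\odot r_f]_f$ is four times the average of the matrices with columns
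\[
t_f\odot Q^Ja_f+t_f\odot(Q^J)\T a_f\quad(f\notin J),\qquad0\quad(f\in J).
\]
It suffices to bound each of these. As above, the entries of $Q^Ja_f$ and $(Q^J)\T a_f$ are $\tO(\eps N)$ w.h.p. for $f\notin J$. Also, Fact \ref{f:bern} gives
\[
\|Q^J\|^2\lesssim N\|G\|^2+FN/I+N^2\lesssim\eps^2N^2I .
\]
Condition on the draws of the states in $J$. The remaining columns are independent.

The columns $t_f\odot Q^Ja_f$ have rows in $\cA$ and are centered, since $Q^J=Q^J\Pi$. The sum of their covariances has norm at most
\[
\frac k{I-1}\|Q^J\|^2\max_{i\text{ in }\cA}|\cF_i|\lesssim(\eps N)^2\eps^2NI .
\]
For the other part put $y_f=(Q^J)\T\Pi a_f^\cA$, which is now fixed, and write $t_f\odot y_f=\theta y_f+u_f\odot y_f$. The matrix $[\theta y_f]_f$ has norm at most $\theta\|Q^J\|\,\|[\Pi a_f^\cA]_f\|\lesssim\eps N\sqrt{\eps^2NI}$. The columns $u_f\odot y_f$ are centered, and the sum of their covariances has norm $\tO((\eps N)^2F/I)$. In both centered families the squared column norms are $\tO((\eps N)^2N)$ w.h.p. Since $\eps^2NI\ge\max\{N,F/I\}$, Fact \ref{f:bern} completes the proof. \qed

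\subsection{Proof of Lemma \ref{lem:tan}}
Part (a) follows by applying Lemma \ref{lem:supp}(b) to each row of $P$. For (b), write $P(\delta)=(P_1+P_2-P_3)\Pi$, where
\[
P_1=\sum_f\delta_f^\cA(\Pi a_f^\cB)\T,\qquad P_2=\sum_f\Pi a_f^\cA(\delta_f^\cB)\T,\qquad P_3=\frac1I\one^\cA\Big(\sum_fs_f\Pi a_f^\cB\Big)\T .
\]
Lemma \ref{lem:supp}(b), applied to the rows of $P_1$ and the columns of $P_2$, gives $\fro{P_1}^2+\fro{P_2}^2\lesssim N\fro\delta^2$. Since $\sum_fs_f^2\le k\fro\delta^2/N$, it also gives $\fro{P_3}^2\lesssim\eps^2N\fro\delta^2$. This proves the first bound, and by (a) it shows that $\|P_3V\|_T\lesssim\eps\fro\delta$.

In column $f'$ of $(P_1+P_2)V$, the terms with $f=f'$ add up to $M^\cA(:,f')-(s_{f'}/I)\one^\cA$. The correction has $\|\cdot\|_T$ norm $\tO(\fro\delta/I)$. The terms with $f\ne f'$ define two linear maps of $\delta$. We omit the factor $1/((1-\theta)|\cB|)$ and show that each map has norm $\tO(\eps N)$. Condition on the draws in $\cA$.

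For $P_1$, the map acts separately on each row $i$. Its matrix is $\sum_{m\in\cB}K_m$, where
\[
K_m(f,f')=\ip{(a_f)_m}{(u_{f'})_m}\,1\{f\ne f'\},\qquad f,f'\in\cF_i .
\]
The $K_m$ are independent and centered. Both $\E K_mK_m\T$ and $\E K_m\T K_m$ are diagonal, with entries $\tO(|\cF_i|/I)=\tO(\eps^2N)$. An entry of $K_m$ has modulus at most $1$, and at most $\theta$ unless $T_f$ and $T_{f'}$ meet in block $m$. By Lemma \ref{lem:supp}(a), its absolute row and column sums are $\tO(\eps^2N)$ w.h.p., and so is its norm. Fact \ref{f:bern} gives $\|\sum_mK_m\|\lesssim\eps N$.

For $P_2$, the matrix of the map has independent centered column blocks $K'_m$, $m\in\cB$, with
\[
K'_m\big((i,f'),(f,j)\big)=(\Pi a_f)(i)\,u_{f'}(m,\zeta_{mfj})\,1\{f\ne f'\},\qquad i\in T_{f'}\text{ in }\cA .
\]
The matrix $\sum_m\E K'_m(K'_m)\T$ is block diagonal in $f'$. Its norm is at most $Nk\theta\|[\Pi a_f^\cA]_f\|^2\lesssim\eps^2N^2$.

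To bound $\|K'_m\|$, restore the terms with $f=f'$, which changes the norm by $\tO(\sqrt N)$. The resulting map is a composition of two maps. The first forms the columns of $P_2$ in block $m$, and has norm $\tO(\sqrt N)$ by Lemma \ref{lem:supp}(b). The second multiplies row $i$ by $[(u_{f'})_m]_{f'\in\cF_i}$. This matrix has absolute column sums at most $2k$ and absolute row sums $\tO(\eps^2N)$, so its norm is $\tO(\eps\sqrt N)$. Thus $\|K'_m\|\lesssim\eps N$ w.h.p. This also bounds the second variance in Fact \ref{f:bern}, because the column blocks are disjoint. That fact now gives the required norm bound. \qed

\subsection{Proof of Lemma \ref{lem:con}}
It suffices to treat the $O(\log d)$ relevant dyadic values of $r$. Write $\Psi=\sum_{j=1}^k\Psi_j$, where
\[
\Psi_j(Y)=\frac1N\sum_{n\in\cA}\sum_f\psi\big(Y((n,\zeta_{nfj}),f)\big).
\]
Given the draws in $\cB$, the set $\mathcal K$ is fixed. For fixed $Y$, the summands are independent and $\E\Psi(Y)=(\theta/N)\sum_{i,f}\psi(Y(i,f))$. Let $Z=\sup_{Y\in r\mathcal K}|\Psi_j(Y)-\E\Psi_j(Y)|$.

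Let $G$ have independent random signs at the positions $((n,\zeta_{nfj}),f)$, $n\in\cA$, and zeros elsewhere. Put $Z'=\sup_{Y\in r\mathcal K}|\ip GY|/N$. Fact \ref{f:con} gives
\[
\E(Z-t)_+\le\E(8Z'-t)_+\qquad(t>0).
\]
Since $Y=\Pi Y$, we may replace $G$ by $\Pi G$. The entries of $\Pi G$ are bounded by $t_f(i)+\theta$, and $\|\Pi G\|^2\lesssim\eps^2NI$ w.h.p., by the proof of Lemma \ref{lem:supp}(b). Parts (a) and (b) of Lemma \ref{lem:test} apply to the two families that generate $\mathcal K$, and give $Z'\lesssim\sqrt\eps\,r$ w.h.p. Also $Z'\le d^{O(1)}r$ always. Thus, for any fixed $K$, some $t=\Lambda^c\sqrt\eps\,r$ makes the right side at most $td^{-K}$. Markov's inequality gives $\Pr(Z>2t)\le d^{-K}$. Summing over $j$ completes the proof. \qed

\section{Lemmata}
We use the following published results.

\begin{Fact}[Bernstein's inequality {\cite[Theorem 1.6]{tropp}}]\label{f:bern}
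Let $S_j$ be independent centered $d_1\times d_2$ random matrices with $\|S_j\|\le U$. Put $\sigma^2=\max\{\|\sum_j\E S_jS_j\T\|,\|\sum_j\E S_j\T S_j\|\}$. Then
\[
\Pr\Big(\Big\|\sum_jS_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big).
\]
\end{Fact}

For $d^{O(1)}$ matrices of size $d^{O(1)}$, this gives $\|\sum_jS_j\|\lesssim\sigma+U$ w.h.p. The conclusion persists for $U\ge1$ if $\|S_j\|\lesssim U$ only w.h.p., provided that $\|S_j\|\le d^{O(1)}$ always. Indeed, discard each summand when it exceeds the bound, and recenter. This does not increase $\sigma$, and the total recentering has norm at most one. In conditional applications we also use that, by Markov's inequality, an event that holds w.h.p. has high conditional probability w.h.p.

\begin{Fact}[Talagrand's inequality \cite{massart}]\label{f:tal}
Let $\zeta_j$ be independent, and let $Z=\max_x|\sum_jh_{x,j}(\zeta_j)|$ over a finite set of indices $x$. Suppose that the terms are centered and bounded by $U$, and that each sum has variance at most $\sigma^2$. Then, for an absolute constant $c$ and all $t>0$,
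\[
\Pr\big(Z>c(\E Z+\sigma\sqrt t+Ut)\big)\le e^{-t}.
\]
\end{Fact}

\begin{Fact}[Symmetrization and contraction {\cite[Lemma 6.3 and Theorem 4.12]{lt}}]\label{f:con}
Let $\zeta_j$ be independent with finite ranges, let $\sigma_j$ be independent random signs, and let $\{h_{x,j}\}$ be a bounded family of functions. If $\psi$ is $2$-Lipschitz with $\psi(0)=0$, and $\phi$ is nonnegative, convex and nondecreasing, then
\[
\E\,\phi\Big(\sup_x\Big|\sum_j\big(\psi(h_{x,j}(\zeta_j))-\E\psi(h_{x,j}(\zeta_j))\big)\Big|\Big)\le\E\,\phi\Big(8\sup_x\Big|\sum_j\sigma_jh_{x,j}(\zeta_j)\Big|\Big).
\]
\end{Fact}

\end{document}
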